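# A necessary and sufficient condition for root-n estimation of the stationary law of a stochastic recursion

Claude

*Autonomous unpublished manuscript*

We study the stationary law of a process $X_t=h(S_t)$ whose state follows a geometrically ergodic recursion $S_t=\Phi(S_{t-1},\varepsilon_t)$. The maps $h$ and $\Phi$ are known and merely measurable. The innovations are observed or recoverable. They have an unknown density on $\mathbb R^d$, subject to a tail condition and to a local Hölder condition, of arbitrarily small order, on its logarithm. We prove that the stationary law can be estimated in total variation at the rate $n^{-1/2}$, in the local minimax sense, if and only if the standard deviation of its influence function is integrable. In that case a single estimator, which does not use the Hölder exponent, is asymptotically Gaussian and efficient in every dimension. Under local asymptotic normality and continuity assumptions, efficiency extends to recursions with an unknown finite-dimensional parameter, provided that this parameter is estimated efficiently.

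*AMS subject classifications.* 62G07, 62G20, 62M05, 62M10.

*Key words and phrases.* Plug-in estimator, nonlinear time series, total variation, functional central limit theorem, local asymptotic minimax bound, noncommutative Khintchine inequality.

## 1. Introduction

If a time series is driven by independent innovations, its marginal density is a functional of the innovation density. This can make the marginal density estimable at the parametric rate, although the innovation density is not.

For *independent* observations the effect goes back to Frees (1994), who estimates the density of a function of several observations at a point. Giné and Mason (2007) prove central limit theorems in $L_p$ for his local U-statistic, for general functions of finitely many variables. Nickl (2009) treats convolutions of density estimators. The parametric rate is not automatic: Schick and Wefelmeyer (2009) show that such estimators converge more slowly for sums of squares.

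For *time series*, results have been obtained one class of models at a time. Saavedra and Cao (1999) and Schick and Wefelmeyer (2004a) consider moving averages of order one. Our starting point is Schick and Wefelmeyer (2004b), who prove functional convergence in $L_1$ and $C_0(\mathbb R)$, and efficiency, for moving averages of finite order. Invertible linear processes are treated in Schick and Wefelmeyer (2007, 2008), nonlinear autoregressions in Kim, Zhang and Wu (2015), and the GARCH volatility in Delaigle, Meister and Rombouts (2016). The widest class we know of is that of Truquet (2019). He obtains the parametric rate on compact intervals in location-scale models, assuming among other things two bounded derivatives of the innovation density and square integrability of a conditional density.

These results give sufficient conditions for particular estimators. They do not say which processes admit the parametric rate. One might hope that finiteness of the information bound decides the matter, but Ritov and Bickel (1990) show that finite information bounds need not be attainable. For quadratic functionals of a density on $\mathbb R^d$, the usual price is smoothness of order $d/4$; see Bickel and Ritov (1988) and Birgé and Massart (1995). The same order appears in kernel estimation of a convolution, when both the bias and the degenerate part of the U-statistic are to be negligible.

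Here we show that, for stationary laws and total variation loss, the information bound does decide the matter as soon as there is any Hölder smoothness at all. We need no convolution or location-scale structure, and the memory may be infinite.

Consider a stationary process
$$S_t=\Phi(S_{t-1},\varepsilon_t),\qquad X_t=h(S_t).\tag{1.1}$$
The variables $S_t$ and $X_t$ take values in standard Borel spaces $\mathcal S$ and $\mathcal X$, and $\Phi$ and $h$ are measurable. The innovation $\varepsilon_t$ is independent of the past and has law $P$ with density $f$ on $\mathbb R^d$. We want to estimate the law $G$ of $X_0$. Write $\|\nu\|$ for the total variation norm of a signed measure, which is the $L_1$-norm of its density, and put $\|\nu\|_V=\int V\,d|\nu|$. Let $Q(s,\cdot)$ be the law of $\Phi(s,\varepsilon_1)$. We use two assumptions.

**(E)** The kernel $Q$ has an invariant law $\mu$. There are a finite function $V\ge1$ and constants $C_0$ and $\rho<1$ such that $\mu(V)\le C_0$ and
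$$\|Q^k(s,\cdot)-\mu\|_V\le C_0\rho^kV(s),\qquad s\in\mathcal S,\ k\ge0.$$
We fix a point $s_0$ and take $C_0\ge V(s_0)$.

**(F)** The density $f$ is bounded, and $\int f^\alpha<\infty$ for some $\alpha\in(0,1/2)$. The set $\{f>0\}$ is a union of cubes $i+[0,1)^d$ with $i\in\mathbb Z^d$. For some $C$ and some $\gamma\in(0,1]$, and all $x,y$ in the same one of these cubes,
$$|\log f(x)-\log f(y)|\le C(1+|\log f(x)|)\,|x-y|^\gamma .$$

Assumption (E) is the usual form of geometric ergodicity; see Meyn and Tweedie (1993, Chapter 16). It holds for every nonlinear moving average $X_t=h(\varepsilon_t,\dots,\varepsilon_{t-q})$. The tail condition in (F) follows from a moment of order greater than $d$. Normal and Laplace densities satisfy (F), as do their products with positive Hölder functions that are bounded and bounded away from zero. A known transformation of the innovations can be absorbed into $\Phi$. Note that (F) requires no derivative but excludes zeros inside the support. It therefore neither implies nor follows from the conditions of Schick and Wefelmeyer (2004b).

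Let $G_{k,x}$ be the conditional law of $X_0$ given $\varepsilon_{-k}=x$. The influence function of $G$ is the signed measure
$$\psi_x=\sum_{k=0}^\infty(G_{k,x}-G).\tag{1.2}$$
If the $\psi_x$ have densities $\psi(x,z)$ with respect to a common $\sigma$-finite measure $\lambda$, for $P$-almost all $x$, set
$$\Lambda(\psi)=\int\Big(\int\psi(x,z)^2\,P(dx)\Big)^{1/2}\lambda(dz).$$
Otherwise set $\Lambda(\psi)=\infty$. Suppose that (E) and (F) hold, that $\Phi$ and $h$ are known, and that $\varepsilon_1,\dots,\varepsilon_n$ are available. Our main result is that *the rate $n^{-1/2}$ is attainable for $G$, in the local minimax sense, if and only if $\Lambda(\psi)<\infty$, and that the information bound is then attained.*

Integrability conditions of this type come from the central limit theorem in $L_1$, and they occur in that role in Giné and Mason (2007). The new point is that nothing more is required. The difficulty lies in the nonlinear remainder, since $f$ may be estimable only at a very slow rate. We control the remainder by a maximal inequality in which the number of unknown coefficients enters only through its logarithm.

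That inequality rests on the noncommutative Khintchine inequality of Lust-Piquard (1986), applied after a change of density. Matrix inequalities have been used in a similar way for random sums of permutation matrices; see Landau and Russell (2004) on the theorem of Alon and Roichman (1994), and Briët and Gopi (2020). Our estimator combines a minimum distance fit, in the spirit of Yatracos (1985), with the classical one-step correction. Its tuning constants are chosen for the asymptotics, and we do not address computation.

Section 2 contains the maximal inequality. In Section 3 we construct the estimator and prove its functional convergence. Section 4 gives efficiency and the necessity of the condition. Section 5 treats residuals and unknown parameters, under further assumptions stated there. In Section 6 we evaluate the condition in examples.

## 2. The influence function and a maximal inequality

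Let $\|\cdot\|_2$ be the norm of $L_2(P)$, and let $\mathbb P_n$ be the empirical law of $\varepsilon_1,\dots,\varepsilon_n$. A *signed kernel* is a measurable family $\chi=(\chi_x)$ of finite signed measures on $\mathcal X$ with $\int\|\chi_x\|P(dx)<\infty$. It is *centered* if $\int\chi_xP(dx)=0$. Write $\chi(A)$ for the function $x\mapsto\chi_x(A)$, and define
$$\Lambda(\chi)=\sup\sum_{l}\|\chi(A_l)\|_2,$$
where the supremum extends over finite measurable partitions $(A_l)$ of $\mathcal X$. This is a seminorm, and it is monotone on nonnegative kernels. The first lemma shows that it agrees with the definition in the introduction.

LEMMA 1. *If $\Lambda(\chi)<\infty$, then $\chi_x(dz)=\chi(x,z)\lambda(dz)$ for $P$-almost all $x$, with a finite measure $\lambda$ and a density in $L_2(P\otimes\lambda)$. For any representation of $\chi$ by densities with respect to a $\sigma$-finite measure $\lambda$,*
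$$\Lambda(\chi)=\int\|\chi(\cdot,z)\|_2\,\lambda(dz).\tag{2.1}$$
*If $\chi$ is centered and $\Lambda(\chi)<\infty$, then*
$$E\Big\|n^{-1/2}\sum_{j=1}^n\chi_{\varepsilon_j}\Big\|\le\Lambda(\chi),\tag{2.2}$$
*and the normalized sum converges in distribution in $L_1(\lambda)$ to a centered Gaussian element whose norm has mean $(2/\pi)^{1/2}\Lambda(\chi)$.*

PROOF. Let $\Lambda(\chi)<\infty$. The map $A\mapsto\chi(A)\in L_2(P)$ has bounded variation. It is countably additive, because the relevant series converge pointwise in $x$ and absolutely in $L_2(P)$. Let $\lambda$ be its variation measure, which has mass $\Lambda(\chi)$. By the Radon–Nikodym theorem for Hilbert spaces (Diestel and Uhl, 1977), the map has a $\lambda$-density with $\|\chi(\cdot,z)\|_2=1$. Comparing on a countable generating algebra gives the representation and (2.1).

The integral in (2.1) does not depend on the representation, and it dominates $\Lambda(\chi)$ by Minkowski's inequality. Hence (2.1) holds in general. Inequality (2.2) follows by bounding the first absolute moment at each $z$ by the standard deviation. The central limit theorem holds in the Hilbert space $L_2(\lambda)$, which embeds continuously in $L_1(\lambda)$. The mean of the norm is obtained from Fubini's theorem. □

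In particular, $\Lambda(|\chi|)=\Lambda(\chi)$. Convergence in distribution of signed measures will always refer to the total variation norm. Each sequence considered differs by $o_p(1)$ from one that converges in a separable $L_1$-space.

For a measure $\nu$ on $\mathcal S$, let $\nu\Phi_x$ and $\nu H$ be its images under $\Phi(\cdot,x)$ and $h$. Then $\int\nu\Phi_x\,P(dx)=\nu Q$, $G=\mu H$ and $G_{k,x}=\mu\Phi_xQ^kH$. For a probability $\nu$, assumption (E) gives
$$\int\|\nu\Phi_xQ^kH-G\|\,P(dx)\le C_0\rho^k(\nu Q)(V).\tag{2.3}$$
Taking $\nu=\mu$, we see that (1.2) converges and defines a centered signed kernel. For $|u|\le1$ we also get $\|G_k(u)-G(u)\|_2^2\le2C_0^2\rho^k$. Thus
$$\sigma=\sup_{|u|\le1}\|\psi(u)\|_2<\infty,\tag{2.4}$$
whether or not $\Lambda(\psi)$ is finite.

We shall use the noncommutative Khintchine inequality in the following form; see Mackey, Jordan, Chen, Farrell and Tropp (2014, Section 7). For symmetric matrices $M_j$, independent random signs $\xi_j$ and integers $p\ge1$,
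$$E\operatorname{tr}\Big(\sum_j\xi_jM_j\Big)^{2p}\le(2p)^p\operatorname{tr}\Big(\sum_jM_j^2\Big)^p.\tag{2.5}$$

LEMMA 2. *Let $(\mathcal Y,\nu)$ be a probability space and $K$ a Markov kernel from $\mathbb R^d\times\mathcal Y$ to $\mathcal X$. For bounded $v$ put*
$$K_xv=\int K(x,y;\cdot)\,v(y)\,\nu(dy).$$
*Suppose that $K_x1\le\chi_x+r_x$ for nonnegative kernels $\chi$ and $r$. Let $\mathcal V$ be a linear space of bounded functions on $\mathcal Y$ of dimension at most $N$. Then*
$$E\sup_{v\in\mathcal V,\,|v|\le1}\Big\|\int K_xv\,(\mathbb P_n-P)(dx)\Big\|\le8(1+\Lambda(\chi))\Big(\frac{\log2N}{n}\Big)^{1/2}+2\int\|r_x\|\,P(dx).$$

PROOF. We may assume $\Lambda(\chi)<\infty$. Multiply $K(x,y;dz)$ by a jointly measurable version of the density of $K_x1\wedge\chi_x$ with respect to $K_x1$. For $|v|\le1$ this changes $K_xv$ by at most $\|r_x\|$ in norm, which accounts for the last term. It remains to treat a sub-Markov kernel $K$ with $K_x1\le\chi_x$.

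By symmetrization, the expectation is at most $(2/n)E\sup_v\|\sum_j\xi_jK_{\varepsilon_j}v\|$. Fix the innovations. Take $\lambda$ from Lemma 1, and let $k_jv$ be the $\lambda$-density of $K_{\varepsilon_j}v$. With $0/0=0$, set
$$a=\Big(\frac1n\sum_j(k_j1)^2\Big)^{1/2},\qquad L=\int a\,d\lambda,\qquad w(y)=\frac1n\sum_j\int\frac{k_j1}{a}(z)\,K(\varepsilon_j,y;dz).$$
Then $\int w\,d\nu=L$, and $EL\le\Lambda(\chi)$ by Jensen's inequality.

Let $\mathcal H$ be the Hilbert space of functions that vanish on $\{a=0\}$, with $\|u\|_{\mathcal H}^2=\int u^2/a\,d\lambda$. Give $\mathcal V$ the inner product of $L_2((1+w)\nu)$. We have
$$\int|u|\,d\lambda\le L^{1/2}\|u\|_{\mathcal H},\qquad \|v\|_{\mathcal V}\le(1+L)^{1/2}\quad\text{if }|v|\le1.\tag{2.6}$$
Define $A_j:\mathcal V\to\mathcal H$ by $A_jv=k_jv$. The Cauchy–Schwarz inequality gives $(k_jv)^2\le k_j1\cdot k_j(v^2)$. Hence
$$\sum_j\|A_jv\|_{\mathcal H}^2\le n\int v^2w\,d\nu\le n\|v\|_{\mathcal V}^2 .$$
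Since $K$ is sub-Markov, the same inequality gives
$$\langle A_jv,u\rangle_{\mathcal H}^2=\Big(\iint v(y)\frac ua(z)\,K(\varepsilon_j,y;dz)\,\nu(dy)\Big)^2\le\int v^2d\nu\int\frac{u^2}{a^2}\,k_j1\,d\lambda .$$
As $\sum_jk_j1\le na$, it follows that $\sum_j\|A_j^*u\|_{\mathcal V}^2\le n\|u\|_{\mathcal H}^2$.

Thus $\sum_jA_j^*A_j$ and $\sum_jA_jA_j^*$ have operator norms at most $n$. They have the same trace, which is at most $Nn$. Apply (2.5) to
$$M_j=\begin{pmatrix}0&A_j^*\\A_j&0\end{pmatrix},$$
acting on the direct sum of $\mathcal V$ and the span of the ranges of the $A_j$. We have $\operatorname{tr}(\sum_jM_j^2)^p\le2Nn^p$. With $p=\lceil\log2N\rceil$ we obtain
$$E_\xi\Big\|\sum_j\xi_jA_j\Big\|_{\rm op}\le(2pn)^{1/2}(2N)^{1/(2p)}\le4(n\log2N)^{1/2}.$$
Now use (2.6) and $E[(L(1+L))^{1/2}]\le1+\Lambda(\chi)$. □

## 3. Convergence in total variation of estimators for the stationary law

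In this section $\Phi$ and $h$ are known and $\varepsilon_1,\dots,\varepsilon_n$ are available. This is the case, for example, if the states are observed and $\Phi(s,\cdot)$ is one-to-one. We identify integrable functions with the measures that have them as Lebesgue densities. Set
$$m=\lceil(\log n)^2\rceil,\qquad\eta=(\log n)^{-7},\qquad t_n=(\log n)^{16},\qquad b=2^{-\lceil\sqrt{\log n}\,\rceil}.$$

Given $x_1,\dots,x_m$, run the recursion for $m$ steps from $s_0$, using these values as innovations in a uniformly random order, and apply $h$. Let $K(x_1,\dots,x_m;\cdot)$ be the law of the result. For finite signed measures $\nu$ on $\mathbb R^d$ and $W$ on $(\mathbb R^d)^{m-1}$ put
$$T(\nu,W)=\iint K(x,y;\cdot)\,\nu(dx)\,W(dy),\qquad T(\nu^{\otimes m})=T(\nu,\nu^{\otimes(m-1)}).$$
Then $\|T(\nu,W)\|\le\|\nu\|\,\|W\|$, and on product measures $T$ is symmetric in the $m$ factors.

Call the half-open dyadic cubes of side $b$ *coarse* and those of side $2^{-m}$ *fine*. Let $\tilde f$ equal $\mathbb P_n(C)/b^d$ on each coarse cube $C$ that contains at least $t_n$ innovations, and zero elsewhere. We need two classes of step functions.

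- $\mathcal B$ consists of the functions $\varphi$ that are constant on fine cubes and satisfy $|\varphi-\tilde f|\le\eta\tilde f$.
- $\mathcal W$ consists of the functions $W$ that are constant on products of $m-1$ fine cubes and satisfy $|W|\le\tilde f^{\otimes(m-1)}$.

Define the seminorm
$$\|\nu\|_*=\sup_{W\in\mathcal W}\|T(\nu,W)\|\le\|\nu\|.$$
Let $\hat f$ be a measurably chosen minimizer of $\|\varphi-\mathbb P_n\|_*$ over the finite-dimensional compact set $\mathcal B$. Our estimator is
$$\hat G=m\,T(\mathbb P_n,\hat f^{\otimes(m-1)})-(m-1)\,T(\hat f^{\otimes m}).\tag{3.1}$$
Its accuracy will be expressed through
$$\kappa_n=n^{-1/2}+\inf_\chi\Big\{n^{-1/2}\Lambda(\chi)+\int\|\psi_x-\chi_x\|\,P(dx)\Big\},$$
where the infimum is over signed kernels.

THEOREM 1. *Suppose (E) and (F) hold. Then*
$$\Big\|\hat G-G-\frac1n\sum_{j=1}^n\psi_{\varepsilon_j}\Big\|=o_p(\kappa_n)\qquad\text{and}\qquad\|\hat G-G\|=O_p(\kappa_n).\tag{3.2}$$
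*These relations remain valid if $\Phi$ and $h$ depend on $n$, as long as $C_0$ and $\rho$ do not.*

*For a fixed recursion with $\Lambda(\psi)<\infty$, we have $\kappa_n=O(n^{-1/2})$, and $n^{1/2}(\hat G-G)$ converges in distribution to a centered Gaussian signed measure $\mathbb G$ with*
$$E[\mathbb G(A)\mathbb G(A')]=\int\psi_x(A)\psi_x(A')\,P(dx),\qquad E\|\mathbb G\|=(2/\pi)^{1/2}\Lambda(\psi).$$

Suppose $\Lambda(\psi)<\infty$ and $G$ has a Lebesgue density $g$. The measure $\lambda$ constructed for $\psi$ in Lemma 1 is absolutely continuous with respect to $G$. Hence the density $\hat g$ of the absolutely continuous part of $\hat G$ satisfies the functional central limit theorem in $L_1$.

The proof of Theorem 1 uses two lemmas. The first removes the infinite past, and the second describes the histogram.

LEMMA 3. *Under (E), with constants depending only on $C_0$ and $\rho$,*
$$\|T(P^{\otimes m})-G\|+\int\big\|mT(\delta_x,P^{\otimes(m-1)})-mG-\psi_x\big\|\,P(dx)=O(n^{-2}).$$

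LEMMA 4. *Under (F) there are a $\delta>0$ and a nonrandom union $U$ of at most $n^4$ coarse cubes, on which $f\ge n^{-4}$, such that the following holds with probability tending to one. The function $\tilde f$ vanishes off $U$, and $\tilde f\le(1+\eta)f$. Let $\bar f$ equal the average of $f$ on each fine cube in $\{\tilde f>0\}$, and zero elsewhere. Then $\bar f\in\mathcal B$ and $\|\bar f-f\|\le n^{-1/2-\delta}$.*

PROOF OF LEMMA 3. Put $\nu_i=Q^i(s_0,\cdot)$. By (E), $\|\nu_i-\mu\|_V\le C_0^2\rho^i$, so $\nu_i(V)$ is bounded. We have $T(P^{\otimes m})=\nu_mH$ and
$$mT(\delta_x,P^{\otimes(m-1)})=\sum_{k=0}^{m-1}\nu_{m-1-k}\Phi_xQ^kH.$$
For $k<m/2$, the $k$th term differs from $G_{k,x}$ by at most $\|\nu_{m-1-k}-\mu\|$. For $k\ge m/2$, (2.3) shows that both this term and $G_{k,x}$ are within $O(\rho^k)$ of $G$, on average over $x$. The total error is $O(m\rho^{m/2})$, which is smaller than any power of $1/n$. □

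PROOF OF LEMMA 4. Let $U$ be the union of the coarse cubes that contain a point with $f\ge n^{-3}$. By (F), the oscillation of $\log f$ is $O(b^\gamma\log n)=o(\eta)$ on each coarse cube in $U$. It is $O(2^{-m\gamma}\log n)=o(1/n)$ on each fine cube in $U$. Since $b^d=n^{-o(1)}$, for large $n$ each coarse cube in $U$ has probability at least $n^{-4}$, and $f\ge n^{-4}$ on it. There are therefore at most $n^4$ such cubes. Moreover,
$$P(U^c)\le n^{-3(1-\alpha)}\int f^\alpha=o(1/n),$$
so with probability tending to one all the innovations lie in $U$.

By Bernstein's inequality and a union bound there is a constant $c$ such that, with probability tending to one,
$$|n\mathbb P_n(C)-nP(C)|\le c\big((nP(C)\log n)^{1/2}+\log n\big)$$
for all coarse cubes $C\subset U$. If $C$ contains at least $t_n$ innovations, then
$$\mathbb P_n(C)/P(C)=1+O((\log n/t_n)^{1/2})=1+o(\eta).$$
Hence $\tilde f/f=1+o(\eta)$ uniformly on $\{\tilde f>0\}$. This gives $\tilde f\le(1+\eta)f$ and $\bar f\in\mathcal B$.

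The other coarse cubes in $U$ have $nP(C)\le2t_n$. On them $f\le4t_n/(nb^d)=n^{-1+o(1)}$, so their total probability is at most $n^{-(1-\alpha)+o(1)}\int f^\alpha$. On $\{\tilde f>0\}$ we have $|\bar f-f|\le f/n$. The bound on $\|\bar f-f\|$ follows because $\alpha<1/2$. □

PROOF OF THEOREM 1. We work on the event of Lemma 4, and first show that
$$\|\mathbb P_n-\bar f\|_*=O_p((\log n)^2\kappa_n).\tag{3.3}$$
Let $\mathcal V$ be spanned by the functions $\mathbf 1_{C_1\times\dots\times C_{m-1}}/f^{\otimes(m-1)}$, where the $C_i$ are fine cubes in $U$. This space is nonrandom. Its dimension is at most $N=(n^42^{md})^m$, and $\log2N=O((\log n)^4)$. Every $W\in\mathcal W$ equals $vf^{\otimes(m-1)}$ for some $v\in\mathcal V$ with $|v|\le(1+\eta)^m\le2$.

Apply Lemma 2 with $\nu=P^{\otimes(m-1)}$. By Lemma 3, for any signed kernel $\chi$,
$$K_x1=T(\delta_x,P^{\otimes(m-1)})\le G+|\chi_x|+r_x,\qquad\int\|r_x\|\,P(dx)\le\int\|\psi_x-\chi_x\|\,P(dx)+O(n^{-2}).$$
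Also $\Lambda(G+|\chi|)\le1+\Lambda(\chi)$. Optimizing over $\chi$ gives $\|\mathbb P_n-P\|_*=O_p((\log n)^2\kappa_n)$. Since $\|P-\bar f\|_*\le n^{-1/2-\delta}$, we obtain (3.3).

Because $\bar f\in\mathcal B$, the definition of $\hat f$ yields
$$\|\hat f-\bar f\|_*\le2\|\mathbb P_n-\bar f\|_*.\tag{3.4}$$
Let $\bar G$ be defined as in (3.1), with $\bar f$ in place of $\hat f$. Telescoping and the symmetry of $T$ give
$$\begin{aligned}\hat G-\bar G={}&m\,T\big(\mathbb P_n-\bar f,\ \hat f^{\otimes(m-1)}-\bar f^{\otimes(m-1)}\big)\\&+\sum_{i=0}^{m-1}T\big(\hat f-\bar f,\ \hat f^{\otimes i}\otimes\bar f^{\otimes(m-1-i)}-\hat f^{\otimes(m-1)}\big).\end{aligned}$$
A tensor product of $m-1$ elements of $\mathcal B$ differs from $\tilde f^{\otimes(m-1)}$ by at most $((1+\eta)^m-1)\tilde f^{\otimes(m-1)}$, and $(1+\eta)^m-1\le2m\eta$ for large $n$. Thus every second argument of $T$ in the last display belongs to $4m\eta\,\mathcal W$. By (3.3) and (3.4),
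$$\|\hat G-\bar G\|\le12m^2\eta\,\|\mathbb P_n-\bar f\|_*=O_p(\kappa_n/\log n).$$

Replacing $\bar f$ by $f$ changes $\bar G$ by at most $2m^2\|\bar f-f\|=o(n^{-1/2})$. By Lemma 3,
$$mT(\mathbb P_n,P^{\otimes(m-1)})-(m-1)T(P^{\otimes m})=G+\frac1n\sum_{j=1}^n\psi_{\varepsilon_j}+o_p(1/n).$$
This proves the expansion in (3.2).

Next write $\psi=\chi+(\psi-\chi)$ and center both parts. Then (2.2) gives $E\|n^{-1}\sum_j\psi_{\varepsilon_j}\|\le2\kappa_n$, which proves the rate. All constants depend only on $f$, $C_0$ and $\rho$, so the recursion may vary with $n$. The remaining assertions follow from Lemma 1. □

REMARK 1. No uniform result is possible without some restriction on the oscillation of $f$. Take $X_t=\varepsilon_t+\varepsilon_{t-1}$ modulo 1 and $f_k(x)=1+\frac12\cos2\pi kx$ on $[0,1)$, for $k\ge1$. Then $\Lambda(\psi)$ is bounded in $k$. The stationary densities $1+\frac18\cos2\pi kx$ are at least $1/16$ apart in $L_1$, while the Kullback–Leibler divergences between the $f_k$ are bounded. By Fano's lemma, no estimator is consistent uniformly in $k$. □

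## 4. Efficiency, and necessity of the condition

Let $\mathcal T$ consist of the functions $u-P(u)$ with $u\in C_c^\infty(\mathbb R^d)$. This space is dense in $L_{2,0}(P)$, the centered elements of $L_2(P)$. For $\phi\in\mathcal T$ and large $n$, the density $f_{n,\phi}=(1+n^{-1/2}\phi)f$ again satisfies (F). The next lemma is a standard perturbation argument; compare Kartashov (1986).

LEMMA 5. *Suppose (E) holds and $\phi\in\mathcal T$. For small $|\epsilon|$, the recursion with innovation density $(1+\epsilon\phi)f$ also satisfies (E). Its stationary laws $\mu'$ and $G'$ satisfy $\|\mu'-\mu\|=O(\epsilon)$ and*
$$\Big\|G'-G-\epsilon\int\psi_x\phi(x)\,P(dx)\Big\|=O(\epsilon^2).$$
*The constants depend only on $C_0$, $\rho$ and $\|\phi\|_\infty$.*

PROOF. The new transition kernel is $Q'=Q+\epsilon R$, where $\nu R=\int\nu\Phi_x\,\phi(x)P(dx)$. The measure $\nu R$ has mass zero, and $\|\nu R\|_V\le2C_0\|\phi\|_\infty\|\nu\|_V$.

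On measures of mass zero, $Q^k$ has $V$-norm at most $C_0\rho^k$. Choose $k$ with $C_0\rho^k\le1/4$. For small $|\epsilon|$ the corresponding norm of $(Q')^k$ is at most $1/2$. The contraction principle then yields $\mu'$ and (E).

Let $Z=\sum_{k\ge0}Q^k$, which is bounded on measures of mass zero. From $(\mu'-\mu)(I-Q)=\epsilon\mu'R$ we get $\mu'-\mu=\epsilon\mu'RZ$. Hence $\|\mu'-\mu\|_V=O(\epsilon)$ and $\mu'-\mu=\epsilon\mu RZ+O(\epsilon^2)$. Finally, $\mu RZH=\int\psi_x\phi(x)P(dx)$. □

Let $\mathbf P_{n,\phi}$ be the law of $(S_0,\varepsilon_1,\dots,\varepsilon_n)$ under $f_{n,\phi}$, and let $G_{n,\phi}$ be the corresponding law of $X_0$. Estimators may use all these variables. The following bound therefore applies in particular to estimators based on $X_0,\dots,X_n$.

THEOREM 2. *Suppose (E) holds. For every sequence of estimators $\tilde G$ and every $c>0$,*
$$\sup_I\liminf_{n\to\infty}\max_{\phi\in I}\mathbf P_{n,\phi}\big(n^{1/2}\|\tilde G-G_{n,\phi}\|>c\big)\ge\begin{cases}\Pr(\|\mathbb G\|>c),&\Lambda(\psi)<\infty,\\1,&\Lambda(\psi)=\infty,\end{cases}\tag{4.1}$$
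*where $I$ ranges over the finite subsets of $\mathcal T$. If also (F) holds and $\Lambda(\psi)<\infty$, then $n^{1/2}(\hat G-G_{n,\phi})$ converges in distribution to $\mathbb G$ under $\mathbf P_{n,\phi}$, for every $\phi\in\mathcal T$. Thus $\hat G$ attains the bound at every continuity point of the distribution function of $\|\mathbb G\|$.*

PROOF. By Lemma 5 the contribution of $S_0$ to the likelihood is negligible, and
$$\log\frac{d\mathbf P_{n,\phi}}{d\mathbf P_{n,0}}=n^{-1/2}\sum_{j=1}^n\phi(\varepsilon_j)-\frac12\|\phi\|_2^2+o_p(1).$$
Fix a finite partition $(A_l)$. By Lemma 5 and (2.4), the parameter $G(A_l)$ is differentiable with gradient $\psi(A_l)\in L_{2,0}(P)$. Let $(N_l)$ be centered normal, with the Gram matrix of these gradients as its covariance.

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In a locally asymptotically normal model, it bounds the local minimax risk for a differentiable parameter and a subconvex loss from below by the expected loss of this normal vector. Since $\|\nu\|\ge\sum_l|\nu(A_l)|$, the left-hand side of (4.1) is at least $\Pr(Y>c)$, where $Y=\sum_l|N_l|$.

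If $\Lambda(\psi)<\infty$, then $Y$ is distributed as $\sum_l|\mathbb G(A_l)|$. This sum increases to $\|\mathbb G\|$ along a refining sequence of partitions that generates the $\sigma$-field.

If $\Lambda(\psi)=\infty$, then $EY=(2/\pi)^{1/2}\sum_l\|\psi(A_l)\|_2$ can be made arbitrarily large. By (2.4), $Y$ is a maximum of centered jointly normal variables with variances at most $\sigma^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}Y\le\sigma^2$. By Chebyshev's inequality, $\Pr(Y>c)$ can be made arbitrarily close to one.

For the last assertion, Theorem 1 and Le Cam's third lemma show that $n^{1/2}(\hat G-G)$ converges under $\mathbf P_{n,\phi}$ to $\mathbb G+\int\psi_x\phi(x)P(dx)$. By Lemma 5 the shift is the limit of $n^{1/2}(G_{n,\phi}-G)$. □

We say that the rate $n^{-1/2}$ is *attainable* at $f$ if, for some estimator $\tilde G$,
$$\lim_{c\to\infty}\ \sup_{\phi\in\mathcal T}\ \limsup_{n\to\infty}\mathbf P_{n,\phi}\big(n^{1/2}\|\tilde G-G_{n,\phi}\|>c\big)=0.$$
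Theorem 2 gives the characterization announced in the introduction.

COROLLARY 1. *Under (E) and (F), the rate $n^{-1/2}$ is attainable at $f$ if and only if $\Lambda(\psi)<\infty$.*

## 5. Recursions with an unknown parameter

Now let $\Phi$ and $h$ depend on a parameter $\theta$ in an open subset of $\mathbb R^p$, with true value $\vartheta$. We observe $X_{-r},\dots,X_n$, where $r=o(n)$. Write $G_\theta$ and $\psi^\theta$ for the stationary law and its influence function under $(\theta,f)$, and omit the index when $\theta=\vartheta$. If $\Lambda(\psi)=\infty$, Theorem 2 excludes the parametric rate even when $\vartheta$ is known. We turn to the other case.

Let $\mathbf P_{n,\tau,\phi}$ be the law of the observations under $(\vartheta+n^{-1/2}\tau,f_{n,\phi})$. Let $e_1(\theta),\dots,e_n(\theta)$ be residuals computed from the observations. For a function or signed kernel $\chi$ set
$$\mathbb W_n(\tau,\chi)=n^{-1/2}\sum_{j=1}^n\chi\big(e_j(\vartheta+n^{-1/2}\tau)\big).$$
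The following conditions are to hold for every convergent sequence $\tau_n\to\tau$ and every $\phi\in\mathcal T$.

**(P1)** Assumption (E) holds near $\vartheta$ with common constants $C_0$ and $\rho$. We have $\Lambda(\psi)<\infty$, and $\Lambda(\psi^\theta-\psi)\to0$ as $\theta\to\vartheta$. For a vector $\dot G$ of finite signed measures,
$$\|G_\theta-G-(\theta-\vartheta)^\top\dot G\|=o(|\theta-\vartheta|).$$

**(P2)** Under $\mathbf P_{n,\tau_n,0}$, the joint law of the residuals $e_j(\vartheta+n^{-1/2}\tau_n)$ differs from $P^{\otimes n}$ by $o(1)$ in total variation.

**(P3)** There are random vectors $\Delta_n$, a function $\ell\in L_{2,0}(P)^p$ and a matrix $J$, with $J_*=J-P(\ell\ell^\top)$ positive definite, such that the following holds under $\mathbf P_{n,0,0}$. The pair $(\Delta_n,\mathbb W_n(0,\phi))$ is asymptotically centered normal, with variances $J$ and $\|\phi\|_2^2$ and covariance $P(\ell\phi)$. Moreover,
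$$\log\frac{d\mathbf P_{n,\tau_n,\phi}}{d\mathbf P_{n,0,0}}=\tau^\top\Delta_n+\mathbb W_n(0,\phi)-\frac12\big(\tau^\top J\tau+2\tau^\top P(\ell\phi)+\|\phi\|_2^2\big)+o_p(1),\tag{5.1}$$
$$\mathbb W_n(\tau_n,\phi)=\mathbb W_n(0,\phi)-\tau^\top P(\ell\phi)+o_p(1).\tag{5.2}$$

REMARK 2. These conditions have to be checked for the model at hand. Relation (5.1) is local asymptotic normality, which typically requires $f$ to have finite Fisher information; see Drost, Klaassen and Werker (1997) and Koul and Schick (1997).

If the state is observed and $\Phi_\theta(s,\cdot)$ is one-to-one, then (P2) holds exactly. If $e_j=\varepsilon_j+\delta_j$, with $\delta_j$ determined by the past before time $j$, replacing the residuals one at a time bounds the distance in (P2) by $\sum_jE\|f(\cdot-\delta_j)-f\|$. For an invertible moving average, the truncated autoregressive series has exponentially small errors $\delta_j$. Then (P2) holds if $f$ has a finite mean and an integrable derivative, and $r/\log n\to\infty$. □

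Let $\hat G_\theta$ be the estimator (3.1) for the recursion with parameter $\theta$, computed from the residuals $e_j(\theta)$. Given an estimator $\hat\vartheta$, take the cell of the grid $n^{-1/2}\mathbb Z^p$ that contains it. Write $\hat\vartheta=\sum w_\theta\theta$ as a convex combination of the vertices of this cell, and define
$$\hat G^\circ=\sum w_\theta\hat G_\theta,\qquad B=\int\ell(x)\,\psi_x\,P(dx).$$

THEOREM 3. *Suppose (F) and (P1)–(P3) hold, and $\hat\vartheta$ is $n^{1/2}$-consistent. Then*
$$\big\|n^{1/2}(\hat G^\circ-G)-\mathbb W_n(0,\psi)-n^{1/2}(\hat\vartheta-\vartheta)^\top(\dot G-B)\big\|=o_p(1).\tag{5.3}$$
*Suppose in addition that $\hat\vartheta$ is efficient, that is,*
$$n^{1/2}(\hat\vartheta-\vartheta)=J_*^{-1}\big(\Delta_n-\mathbb W_n(0,\ell)\big)+o_p(1).$$
*Then, under every $\mathbf P_{n,\tau,\phi}$, the error of $\hat G^\circ$ multiplied by $n^{1/2}$ converges in distribution to*
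$$\mathbb G^\circ=\mathbb G+N^\top(\dot G-B),$$
*where $N$ is centered normal with covariance $J_*^{-1}$ and is independent of $\mathbb G$. The bound (4.1) holds for the family $\mathbf P_{n,\tau,\phi}$ with $\mathbb G^\circ$ in place of $\mathbb G$. Thus $\hat G^\circ$ is efficient.*

PROOF. Let $\tau_n\to\tau$ and $\theta_n=\vartheta+n^{-1/2}\tau_n$. By (P2) and (2.2), uniformly over centered signed kernels $\chi$,
$$\mathbf P_{n,\tau_n,0}\big(\|\mathbb W_n(\tau_n,\chi)\|>c\big)\le\Lambda(\chi)/c+o(1).\tag{5.4}$$
Apply Theorem 1 along the sequence $\theta_n$, and use (5.4) for $\chi=\psi^{\theta_n}-\psi$. This gives
$$n^{1/2}(\hat G_{\theta_n}-G_{\theta_n})=\mathbb W_n(\tau_n,\psi)+o_p(1)$$
under $\mathbf P_{n,\tau_n,0}$. By (5.1), $\mathbf P_{n,\tau_n,0}$ and $\mathbf P_{n,0,0}$ are mutually contiguous, so the relation also holds under $\mathbf P_{n,0,0}$.

By Lemma 1, $\psi$ has a density in $L_2(P\otimes\lambda)$ with $\lambda$ finite. It can therefore be approximated in the seminorm $\Lambda$ by finite sums $\sum_i\phi_i(x)\nu_i$, with $\phi_i\in\mathcal T$ and finite signed measures $\nu_i$. Relation (5.2) holds for each such sum, and hence along a sequence of them that approaches $\psi$ slowly enough. We also have $\|\int\ell_i\chi\,dP\|\le\|\ell_i\|_2\Lambda(\chi)$. Together with (5.4) and contiguity, this gives
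$$\mathbb W_n(\tau_n,\psi)=\mathbb W_n(0,\psi)-\tau^\top B+o_p(1).$$
By the differentiability in (P1),
$$n^{1/2}(\hat G_{\theta_n}-G)=\mathbb W_n(0,\psi)+\tau_n^\top(\dot G-B)+o_p(1).$$
Passing to subsequences extends this to all bounded sequences $\tau_n$. For each $M$, only boundedly many grid points lie within $Mn^{-1/2}$ of $\vartheta$, and the leading term is affine in $\tau_n$. Taking the convex combination proves (5.3).

Now let $\hat\vartheta$ be efficient. The same approximation gives joint convergence of $\Delta_n$, $\mathbb W_n(0,\ell)$ and $\mathbb W_n(0,\psi)$. The limit of $\Delta_n-\mathbb W_n(0,\ell)$ has covariance $J_*$ and is uncorrelated with the limit of each $\mathbb W_n(0,\phi)$. This yields $\mathbb G^\circ$ under $\mathbf P_{n,0,0}$.

By Lemma 5 and (P1), the derivative of the stationary law in the direction $(\tau,\phi)$ is $\tau^\top\dot G+\int\psi_x\phi(x)P(dx)$. For a set $A$ put
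$$\tau_A=J_*^{-1}(\dot G-B)(A),\qquad\phi_A=\psi(A)-\tau_A^\top\ell.$$
In the inner product defined by the quadratic form in (5.1),
$$\big\langle(\tau_A,\phi_A),(\tau,\phi)\big\rangle=\tau^\top J_*\tau_A+\tau^\top B(A)+P(\psi(A)\phi)=\tau^\top\dot G(A)+P(\psi(A)\phi).$$
Thus $(\tau_A,\phi_A)$ is the gradient of $G(A)$. By (5.3),
$$n^{1/2}(\hat G^\circ-G)(A)=\tau_A^\top\Delta_n+\mathbb W_n(0,\phi_A)+o_p(1),$$
so the covariance of $\mathbb G^\circ$ is given by the inner products of these gradients. The lower bound and the limit under local alternatives now follow as in the proof of Theorem 2. □

## 6. Evaluation of the condition

For moving averages and for Markov chains, the series (1.2) need not be summed.

PROPOSITION 1. *(a) If $X_t=h(\varepsilon_t,\dots,\varepsilon_{t-q})$, then $\Lambda(\psi)<\infty$ if and only if $\Lambda(G_k)<\infty$ for $k=0,\dots,q$. For $X_t\in\mathbb R^e$, we have $\Lambda(G_k)<\infty$ if the $G_{k,x}$ have uniformly bounded Lebesgue densities and $X_t$ has a moment of order greater than $e$.*

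*(b) Suppose (E) holds and $\mu\Phi_x$ has a $\lambda$-density $p(x,s)$ with $\int V(s)\|p(\cdot,s)\|_2\,\lambda(ds)<\infty$. Then $\Lambda(\psi)<\infty$ for every $h$.*

*(c) If $h$ is the identity and (E) holds with bounded $V$, then $\Lambda(\psi)<\infty$ if and only if $\Lambda(G_0)<\infty$.*

PROOF. (a) We have $\psi_x+(q+1)G=\sum_{k\le q}G_{k,x}$, and $\Lambda$ is monotone and subadditive. If the densities are bounded by $M$, then (2.1) gives $\Lambda(G_k)\le M^{1/2}\int g^{1/2}$. The integral is finite by the Cauchy–Schwarz inequality and the moment assumption.

(b) Put $\zeta(s,\cdot)=\sum_k(Q^k(s,\cdot)-\mu)H$. Then $\|\zeta(s,\cdot)\|\le C_0V(s)/(1-\rho)$ and $\psi_x(A)=\int p(x,s)\zeta(s,A)\lambda(ds)$. Apply Minkowski's inequality and sum over a partition.

(c) Sufficiency follows from (b) and Lemma 1. Conversely, $G_{0,x}=\mu+\psi_x-\psi_xQ$, and Minkowski's inequality gives $\Lambda(\psi Q)\le\Lambda(\psi)$. □

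Note that $\Lambda(G_k)<\infty$ forces $G_{k,x}\ll G$ for almost all $x$. In the following examples we assume (F) and the setting of Corollary 1.

EXAMPLE 1. Let $X_t=\varepsilon_t+A_1\varepsilon_{t-1}+\dots+A_q\varepsilon_{t-q}$ in $\mathbb R^d$, with $f(x)\le C(1+|x|)^{-\beta}$ for some $\beta>2d$. *The parametric rate is attainable if and only if the matrix $(A_1,\dots,A_q)$ has rank $d$.*

Indeed, for $k\ge1$ the density of $G_{k,x}$ is bounded by $\|f\|_\infty$. If the rank is $d$, the density of $G_{0,x}$ is a constant times an integral of $f^{\otimes q}$ over an affine subspace. These integrals are bounded, because $\prod_j(1+|x_j|)^{-\beta}$ is integrable and changes by a bounded factor under shifts of length at most one. If the rank is smaller, $G_{0,x}$ is singular, while $G$ has a density. □

EXAMPLE 2. Let $X_t=\varepsilon_t+r(\varepsilon_{t-1})$ with $d=1$, where $r$ is measurable and bounded on $\{f>0\}$, and $f$ has a moment of order greater than one. *The parametric rate is attainable if and only if $r(\varepsilon_0)$ has a square-integrable density $p$.*

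Here $\Lambda(G_1)$ is finite. Finiteness of $\Lambda(G_0)$ requires $r(\varepsilon_0)$ to have a density $p$, and then $\Lambda(G_0)=\int(p^2*f)^{1/2}$. If $p\in L_2$, this is finite by the moment assumption. Otherwise $p^2$ fails to be integrable near some point, and $p^2*f$ is infinite on an interval.

In particular, for $r(x)=x^2$ and $\{f>0\}=[-1,1)$, no estimator attains the parametric rate. Replacing $p$ by $\min(p,n)$ in the definition of $\kappa_n$ shows that $\hat G$ still has the rate $(\log n/n)^{1/2}$. □

EXAMPLE 3. Let $X_t=A_tX_{t-1}+B_t$, with observed innovations $(A_t,B_t)$. Suppose their density is Hölder continuous and bounded away from zero on $[a_0,a_1)\times[0,1)$, and zero elsewhere, with $0\le a_0<a_1<1$. Then (F) holds after an affine change of the first coordinate. *The parametric rate is attainable if and only if $a_0>0$.*

To see this, take $\mathcal S=[0,1/(1-a_1)]$. Two copies driven by the same innovations are within $1/2$ of each other after a fixed number of steps. Their next-step laws then overlap by a fixed positive amount. Hence (E) holds with $V=1$. The stationary density $g$ is bounded, and $G_{0,(a,b)}$ has density $g((z-b)/a)/a$. The second moment of this density under $P$ is
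$$\iint a^{-1}g(y)^2f(a,z-ay)\,dy\,da.$$
It is bounded in $z$ if $a_0>0$, and it is infinite for all $z\in(0,1)$ if $a_0=0$. Proposition 1(c) gives the claim. □
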